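# A short proof that the solution of a P-matrix linear complementarity problem is proper

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan and Talman proved by a case analysis that the unique solution of a linear complementarity problem with a 2×2 P-matrix is proper. They left P-matrices of higher order open. We give a short proof, without cases, for P-matrices of every order. It uses the continuity of the solution map and a stationary point on a permutahedron. For order two the stationary point comes from the intermediate value theorem, and in general from Brouwer's theorem. The same method shows that the Miller–Zucker type problem of a bimatrix game with positive cost matrices has a proper solution which yields a proper equilibrium. We also give brief direct proofs that a P-matrix has a weakly proper solution and that a Q-matrix has a perfect one.

**Key words.** Linear complementarity problem, properness, weak properness, perfectness, P-matrices, permutahedron.

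## 1 Introduction

Perfect equilibria (Selten [11]) and proper equilibria (Myerson [9]) are limits of strategies in which the players make small mistakes. Properness asks that a costlier mistake be much less likely than a cheaper one. Mohan and Talman [8] carried these notions over to the linear complementarity problem $LCP(q,M)$. Related refinements of stationary points on compact sets are due to van der Laan, Talman and Yang [13, 14]. Estévez-Fernández and Fiestras-Janeiro [2] studied the corresponding notions for linear programs.

The leading result of [8], its Theorem 4.2, says that the solution of $LCP(q,M)$ is proper when $M$ is a 2×2 P-matrix. The proof there first treats nondegenerate solutions in a separate theorem. It then builds perturbations by hand, according to the zeros and ties in the solution and the relative sizes of the entries of $M$. The authors state that they have no proof for a general P-matrix, and we know of no later proof for either the 2×2 or the general case.

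The difficulty is a circularity. The perturbation $p$ has to be ranked according to the slack vector $w$, while $w$ depends on $p$. We let $p$ range over the convex hull of the permutations of $(\alpha,\alpha^2,\dots,\alpha^n)$ and take a stationary point of the map $p\mapsto w$. This handles all zeros and ties at once, in any dimension.

This polytope, and the exchange argument that goes with it, come from game theory. They go back to Kohlberg and Mertens [6] and were developed by Sørensen [12] and by Hansen and Lund [4]. A recent statement of the exchange argument is Lemma 1 of Ganzfried [3]. In those papers a permutahedron restricts the strategies of a player. What we add is its use as a set of perturbations of a complementarity problem, combined with the solution map.

Section 2 collects two standard facts. Section 3 treats perfectness for Q-matrices. It only streamlines an argument of [8] and is not needed later. Section 4 contains the main theorem, followed by a direct proof of weak properness. Section 5 treats bimatrix games. Together these sections prove the four existence theorems announced in the abstract of [8], and no result of that paper is assumed.

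## 2 Mathematical Preliminaries

Inequalities between vectors are coordinatewise, and $e$ is a vector of ones of the appropriate length. For an $n\times n$ matrix $M$ and $q\in R^n$, a solution of $LCP(q,M)$ is a pair $(w,z)$ with

$$w=q+Mz,\qquad w\ge 0,\qquad z\ge 0,\qquad w^tz=0.$$

We call $M$ a *Q-matrix* if a solution exists for every $q$, and a *P-matrix* if its principal minors are positive. We use the classical theorem that, for a P-matrix $M$, the problem $LCP(b,M)$ has exactly one solution for every $b\in R^n$ (see [10], or [1, Theorem 3.3.7]).

A *complementary matrix* $C$ has as its $j$th column the $j$th column of either $I$ or $-M$. The *complementary cone* $Pos(C)=\{C\xi : \xi\ge0\}$ is closed. A representation $b=C\xi$ with $\xi\ge0$ gives a solution of $LCP(b,M)$: put $(w_j,z_j)=(\xi_j,0)$ if the $j$th column comes from $I$, and $(w_j,z_j)=(0,\xi_j)$ otherwise. Every solution arises in this way.

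Both of the following lemmas are well known.

**LEMMA 2.1** *If $M$ is a P-matrix, the solution of $LCP(b,M)$ is a continuous function of $b$.*

**Proof:** Every complementary matrix $C$ is invertible, since its determinant is $\pm1$ or a principal minor of $M$ up to sign. On $Pos(C)$ the solution is given by $\xi=C^{-1}b$ and is therefore continuous. These finitely many closed sets cover $R^n$. ■

**LEMMA 2.2** (Hartman and Stampacchia [5]) *Let $X\subset R^m$ be nonempty, compact and convex, and let $f:X\to R^m$ be continuous. Then $f$ has a stationary point, that is, a point $x\in X$ with $f(x)^tx\le f(x)^tv$ for all $v\in X$.*

**Proof:** By Brouwer's theorem, some $x\in X$ is the point of $X$ nearest to $x-f(x)$. This means that $f(x)^t(v-x)\ge0$ for all $v\in X$. ■

## 3 Perfectness

**Definition 3.1** *A solution of $LCP(q,M)$ is perfect if it is the limit of solutions of $LCP(q+M\epsilon^h,M)$ for some sequence of vectors $\epsilon^h>0$ tending to $0$.*

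The next result is Theorem 3.2 of [8]. The proof combines the pigeonhole and interpolation steps used there, which removes the need to find a nonsingular complementary matrix.

**THEOREM 3.1** *If $M$ is a Q-matrix, then $LCP(q,M)$ has a perfect solution for every $q$.*

**Proof:** The complementary cones cover $R^n$, so one of them, $Pos(C)$, contains $q+Me/h$ for infinitely many integers $h\ge1$. Being closed, it contains $q$. Fix one such $h$, and write $q=C\xi$ and $q+Me/h=C\eta$ with $\xi,\eta\ge0$. For $0<\lambda<1$,

$$q+M(\lambda e/h)=C\big((1-\lambda)\xi+\lambda\eta\big).$$

As $\lambda\to0$, the solutions given by these representations tend to the solution of $LCP(q,M)$ given by $\xi$. ■

## 4 Properness

**Definition 4.1** *Let $\alpha>0$. A pair $(w,z)$ is an $\alpha$-proper solution of $LCP(q,M)$ if*

*(i) $z>0$ and $w=q+Mz\ge0$;*

*(ii) $w_j>0\Rightarrow z_j\le\alpha$;*

*(iii) $w_i<w_j\Rightarrow z_j\le\alpha z_i$.*

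*A solution of $LCP(q,M)$ is proper if it is the limit of $\alpha_h$-proper solutions for some sequence $\alpha_h\to0$.*

**REMARK 4.1** Definition 4.1 of [8] prints the conclusion of (iii) as $z_i\le\alpha z_j$. This is a misprint, as the proofs in [8] use (iii) as stated here. Under the printed condition, even the solution $z=(1,0)^t$, $w=(0,1)^t$ for $M=I$ and $q=(-1,1)^t$ would not be proper.

For $0<\alpha<1$, let $\Pi_\alpha\subset R^n$ be the convex hull of the vectors obtained by permuting the coordinates of $(\alpha,\alpha^2,\dots,\alpha^n)$. Every $p\in\Pi_\alpha$ satisfies $0<p\le\alpha e$.

**LEMMA 4.1** *Let $M$ be any square matrix, let $p\in\Pi_\alpha$, and let $(w,y)$ solve $LCP(q+Mp,M)$. If $p$ minimizes $w^tv$ over $v\in\Pi_\alpha$, then $(w,p+y)$ is an $\alpha$-proper solution of $LCP(q,M)$.*

**Proof:** Put $z=p+y$. Then (i) holds. If $w_j>0$, then $y_j=0$ and $z_j=p_j\le\alpha$, which is (ii).

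Now let $w_i<w_j$. Write $p$ as a convex combination, with positive weights, of permutations $v$ of $(\alpha,\dots,\alpha^n)$. Each of these $v$ is also a minimizer. Exchanging $v_i$ and $v_j$ changes $w^tv$ by $(w_j-w_i)(v_i-v_j)$, so $v_j\le v_i$. As $v_i$ and $v_j$ are distinct powers of $\alpha$, it follows that $v_j\le\alpha v_i$. Averaging gives $p_j\le\alpha p_i$. Since $w_j>0$, we obtain $z_j=p_j\le\alpha p_i\le\alpha z_i$, which is (iii). ■

We come to the main theorem. The case $n=2$ is Theorem 4.2 of [8].

**THEOREM 4.1** *Let $M$ be a P-matrix of any order $n$ and let $q\in R^n$. Then the unique solution $(\bar w,\bar z)$ of $LCP(q,M)$ is proper.*

**Proof:** Let $(w(p),y(p))$ be the solution of $LCP(q+Mp,M)$. It is continuous in $p$ by Lemma 2.1. For $0<\alpha<1$, Lemma 2.2 gives a stationary point $p_\alpha$ of $w(\cdot)$ on $\Pi_\alpha$. By Lemma 4.1, the pair $(w(p_\alpha),\,p_\alpha+y(p_\alpha))$ is $\alpha$-proper. As $\alpha\to0$ we have $p_\alpha\to0$, so this pair tends to $(w(0),y(0))=(\bar w,\bar z)$. ■

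**REMARK 4.2** For $n=2$, Brouwer's theorem is not needed, because $\Pi_\alpha$ is the segment between $(\alpha,\alpha^2)$ and $(\alpha^2,\alpha)$. The first endpoint is stationary if $w_1\le w_2$ there, and the second is stationary if $w_2\le w_1$ there. If neither holds, then $w_1-w_2$ changes sign along the segment and so vanishes at some $p$. That $p$ is stationary, since $v_1+v_2$ is constant on $\Pi_\alpha$.

Weak properness ranks the coordinates by the limit $\bar w$ instead of the perturbed vector $w$.

**Definition 4.2** *A solution $(\bar w,\bar z)$ of $LCP(q,M)$ is weakly proper if there are positive numbers $\alpha_h\to0$ and positive vectors $z^h\to\bar z$ such that, for every $h$, the vector $w^h=q+Mz^h$ is nonnegative, $\bar z^tw^h=0$, and $\bar w_i<\bar w_j\Rightarrow z^h_j\le\alpha_hz^h_i$.*

The circularity is now absent, so a single vertex of $\Pi_\alpha$ suffices. This gives Theorem 4.5 of [8] without a fixed point argument, and without the Schur complement construction used there.

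**THEOREM 4.2** *If $M$ is a P-matrix, the unique solution $(\bar w,\bar z)$ of $LCP(q,M)$ is weakly proper.*

**Proof:** Choose a permutation $\pi$ with $\bar w_{\pi(1)}\le\dots\le\bar w_{\pi(n)}$ and put $p_{\pi(k)}=\alpha^k$. Let $(w,y)$ solve $LCP(q+Mp,M)$ and put $z=p+y$. Then $z>0$ and $w=q+Mz\ge0$. By Lemma 2.1, $w\to\bar w$ and $y,z\to\bar z$ as $\alpha\to0$.

Hence, for small $\alpha$, the inequality $\bar z_i>0$ implies $y_i>0$ and thus $w_i=0$. So $\bar z^tw=0$. Likewise, $\bar w_i<\bar w_j$ implies $w_j>0$ and thus $z_j=p_j\le\alpha p_i\le\alpha z_i$. ■

## 5 The bimatrix case

Consider a bimatrix game with $n_1\times n_2$ matrices $A>0$ and $B>0$. Let $S^r$ be the simplex of mixed strategies of Player $r$. The formulation in [8], modelled on Miller and Zucker [7], is the problem $LCP(q,M)$ of order $n=n_1+n_2+2$ with

$$M=\begin{bmatrix}E_1&A&-e&0\\ B^t&E_2&0&-e\\ e^t&0&0&0\\ 0&e^t&0&0\end{bmatrix},\qquad q=\begin{pmatrix}0\\0\\-1\\-1\end{pmatrix},$$

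where $E_r$ is the $n_r\times n_r$ matrix of ones.

In this formulation $A$ and $B$ are costs, which the players minimize. They are called payoffs in [8], but both the matrix $M$ and the proof there select minimizing actions. A game with payoffs is brought to this form by subtracting all payoffs from a large constant.

A pair of positive strategies $(x^1,x^2)$ is an *$\alpha$-proper equilibrium* if

$$(Ax^2)_i<(Ax^2)_j\Rightarrow x^1_j\le\alpha x^1_i,\qquad (B^tx^1)_i<(B^tx^1)_j\Rightarrow x^2_j\le\alpha x^2_i .$$

A *proper equilibrium* is a limit of such pairs as $\alpha\to0$. It is a Nash equilibrium, because an action that is not a best reply receives probability zero in the limit.

Definition 4.1 asks for more than this, since (iii) also compares an action of one player with an action of the other. We therefore use a single permutahedron for both players. The following result is Theorem 5.1 of [8], where it is proved by applying Kakutani's theorem to a specially constructed correspondence.

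**THEOREM 5.1** *Let $A,B>0$ be cost matrices, and let $M$ and $q$ be as above. Then $LCP(q,M)$ has a proper solution $(\bar w,\bar z)$, with $\bar z=(\bar x^1,\bar x^2,\bar\beta_1,\bar\beta_2)$, such that $(\bar x^1,\bar x^2)$ is a proper equilibrium of the game.*

**Proof:** Let $0<\alpha\le\frac12$, so that the coordinates of each $p\in\Pi_\alpha$ sum to less than $1$. Let $p^1$ and $p^2$ be the blocks of $p$ belonging to the two players. For $(p,s^1,s^2)\in X=\Pi_\alpha\times S^1\times S^2$ put

$$x^r=p^r+(1-e^tp^r)s^r\in S^r,\qquad \beta_1=1+\min_i(Ax^2)_i,\qquad \beta_2=1+\min_i(B^tx^1)_i .$$

Then $z=(x^1,x^2,\beta_1,\beta_2)\ge p$, and $w=q+Mz=(w^1,w^2,0,0)$ with

$$w^1=Ax^2-(\beta_1-1)e,\qquad w^2=B^tx^1-(\beta_2-1)e. \tag{5.1}$$

Each $w^r$ is nonnegative and has a zero coordinate.

By Lemma 2.2, the continuous map $(p,s^1,s^2)\mapsto(w,w^1,w^2)$ has a stationary point on $X$. At this point $p$ minimizes $w^tv$ over $\Pi_\alpha$, and $s^r$ minimizes $(w^r)^ts$ over $S^r$. The latter minimum is $0$, so

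$$w^t(z-p)=\sum_{r=1}^2(1-e^tp^r)\,(w^r)^ts^r=0 .$$

Thus $(w,z-p)$ solves $LCP(q+Mp,M)$, and $(w,z)$ is $\alpha$-proper by Lemma 4.1. By (5.1) and condition (iii), the pair $(x^1,x^2)$ is an $\alpha$-proper equilibrium.

The pairs $(w,z)$ are bounded, so they converge to some $(\bar w,\bar z)$ along a sequence $\alpha\to0$. Since $w^tz=w^tp\to0$, the limit solves $LCP(q,M)$. By construction it is a proper solution, and $(\bar x^1,\bar x^2)$ is a proper equilibrium. ■
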